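# Quadratic Weighted Automata: Optimal and Robust Learning by One Concave Likelihood Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study density estimation on $\Sigma^*$ with quadratic weighted automata (QWAs). Let $q\ge0$ be a rational series of rank $d$ such that $q^2$ is a distribution. We show that the spectral algorithm, followed by one concave likelihood maximization, learns $q^2$ within Hellinger or $\ell_1$ distance $\epsilon$ from $O((|\Sigma|d^2+\log(1/\delta))/\epsilon^2)$ strings, plus a term of order $1/\epsilon$. The leading term has an absolute constant and is minimax optimal. The algorithm runs in polynomial time and returns a QWA of the size of the target. If the sample comes from an arbitrary distribution at Hellinger distance $\xi$ from $q^2$, the error bound grows by $\xi+O(\xi^2)$, and the coefficient 1 is optimal. The hypothesis $q\ge0$ cannot be dropped unless RP = NP.

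**Keywords:** grammatical inference, spectral learning, robust density estimation.

## 1. Introduction

A QWA computes the square of a rational series, so it never produces a negative probability. Bailly (2011) introduced this model and estimated it by applying the spectral algorithm (Bailly et al. (2009), Hsu et al. (2012)) to the square root of the empirical distribution. His main result (Proposition 18, with a sketched proof) assumes that $q>0$ has rank $d$ and that $q^2$ has the maximal rank $d(d+1)/2$. It gives $\ell_1$ error $\epsilon$ with probability $1-\delta$ once
$$N>C_q\,\frac{m^4d^2\log(1/\delta)}{\lambda^2}\,\frac{\log^4(1/\epsilon)}{\epsilon^2}.$$
Here $m$ is the size of a Hankel block, $\lambda$ is its $d$-th singular value, and $C_q$ is an unspecified constant which may depend on the target. Without the rank hypothesis, his exponent of $1/\epsilon$ also depends on the target.

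The analysis of spectral methods has since been extended to general weighted automata (Balle (2013)), to arbitrarily large blocks (Denis et al. (2016)), and to quantum and slightly misspecified models (Fanizza et al. (2023)). In the resulting sample sizes, an inverse singular value still multiplies $1/\epsilon^2$. These methods would also treat $q^2$ as a series with about $|\Sigma|d^4$ parameters, and their output can be negative.

Spectral starting points for likelihood maximization have been studied experimentally by Balle et al. (2014). Tang et al. (2025) do so for Born machines, the tensor-network form of QWAs. Tran et al. (2016) obtain asymptotic efficiency among moment estimators. The $\rho$-estimators of Baraud and Birgé (2018) are robust and nearly optimal in great generality, but come with no efficient algorithm for QWAs. The agnostic learner of Cedillo Vayson de Pradenne and Cotler (2026) needs quantum copies of the target.

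We give a polynomial-time algorithm, with no tuning parameter, that returns a QWA distribution $\hat p$. For a sample from *any* distribution $p$, the Hellinger distance $h$ satisfies, with probability at least $1-6e^{-t}$,
$$h(\hat p,q^2)\le h(p,q^2)+C\sqrt{\frac{|\Sigma|d^2+t}{N}}+C\kappa^3\Big(h(p,q^2)^2+\frac tN\Big).$$
The constant $C$ is absolute, and $\kappa$ is polynomial in $m$, $|\Sigma|$, $1/\lambda$ and the expected length. The rank hypothesis and the factor $\log^4(1/\epsilon)$ disappear. The conditioning, the block size and the length affect only second-order terms, and both first-order terms are optimal. To our knowledge, no polynomial-time estimator of QWAs was known to attain either of them.

Several ideas are borrowed. Correcting a preliminary estimate in one step is due to Le Cam (1956). Maximizing the likelihood in the square root of a density is due to Good and Gaskins (1971), subtracting the total mass in place of normalizing to Silverman (1982), and cubic regularization to Nesterov and Polyak (2006). Section 5.2 builds on the variational formula for the Hellinger affinity in Baraud (2011), and on the robustness of maximum likelihood over convex sets of densities (Baraud and Birgé (2018)).

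The difficulty specific to QWAs is that linearizing an automaton creates negative values, at which the likelihood is no longer concave. We repair them with a computable envelope whose norm is bounded by an absolute constant.

Section 2 fixes the notation, section 3 builds the envelope, and section 4 describes the algorithm. Sections 5 and 6 contain the probabilistic and algebraic estimates. The main theorem is proved in section 7 and the lower bounds in section 8. Section 9 lists open questions.

## 2. Preliminaries

### 2.1. Tools

The empty string is $\varepsilon$. A series is a map $\Sigma^*\to\mathbb R$. Operations and inequalities on series are pointwise, and $f_\pm=\max(\pm f,0)$. We write $\|\cdot\|$ for the $\ell_2$ norm of a vector or series and for the spectral norm of a matrix. We write $\sigma_j$ for the $j$-th singular value, $\rho$ for the spectral radius, and $\preceq$ for the positive semidefinite order. The letter $C$ denotes absolute constants, which may change from line to line.

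The Hellinger distance is $h(p,p')=\|\sqrt p-\sqrt{p'}\|\le\sqrt2$. It satisfies $h^2\le\|p-p'\|_1\le2h$. If $q\ge0$, $\|q\|=1$ and $\||r|-q\|\le a<1$, then
$$h(r^2/\|r\|^2,\,q^2)\le a+a^3.\tag{1}$$
Indeed, the angle between $|r|$ and $q$ is acute with sine at most $a$, and $2-2\sqrt{1-a^2}\le a^2+a^4$.

### 2.2. Orthonormal Representation

A weighted automaton (WA) with $d$ states is a triple $A=(I,(M_x)_{x\in\Sigma},T)$. It computes $r_A(w)=I^\top M_wT$, where $M_w=M_{w_1}\cdots M_{w_{|w|}}$. The QWA $A\otimes A$ computes $r_A^2$. We regard $A$ as a point of the Euclidean space $\mathbb R^k$, with $k=|\Sigma|d^2+2d$. A change of basis $\Pi$ maps $A$ to $(\Pi^{-\top}I,(\Pi M_x\Pi^{-1}),\Pi T)$ and preserves $r_A$.

Let $\beta_A$ be the matrix with columns $\beta_w=M_wT$, $w\in\Sigma^*$. Put $\Phi_A(H)=\sum_xM_xHM_x^*$ and
$$Q_A=\sum_w\beta_w\beta_w^*=\sum_{j\ge0}\Phi_A^j(TT^*),\qquad Y_A=\sum_w(|w|+1)\beta_w\beta_w^*=\sum_{j\ge0}\Phi_A^j(Q_A).$$
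These definitions also apply to complex parameters, which we use only in proofs.

**Definition 1** *A real WA $A$ is* orthonormal *if $Q_A=\mathrm{Id}$. Its* length *is $L(A)=\|Y_A\|$.*

This is a standard canonical form, close to that of Balle et al. (2015). If $A$ is orthonormal, then $\|r_A\|=\|I\|$ and $\Phi_A(\mathrm{Id})+TT^\top=\mathrm{Id}$. Moreover $\Phi_A^j(\mathrm{Id})\to0$, so $\rho(\Phi_A)<1$ and $1\le L(A)<\infty$.

Whenever $\rho(\Phi_A)<1$, the matrices $Q_A$ and $Y_A$ are obtained by solving linear systems. If $Q_A$ is invertible, the change of basis $Q_A^{-1/2}$ makes $A$ orthonormal.

### 2.3. Spectral Algorithm

Throughout, $q\ge0$ is a rational series of rank $d$ with $\|q\|=1$. The finite sets of strings $U,V$ are such that $X=(q(uv))_{u\in U,v\in V}$ has rank $d$. Put $m=\max(|U|,|V|)$ and $\lambda=\sigma_d(X)$. The sample is i.i.d. from an arbitrary distribution $p$, and $\xi=h(p,q^2)$.

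Let $A_q=(I,(M_x),T)$ represent $q$ in an orthonormal basis of the space spanned by the residuals $w\mapsto q(uw)$. This WA is orthonormal. Its length $L$ is the largest value of $\sum_w(|w|+1)f(w)^2$ over unit vectors $f$ of that space.

Let $P$ have rows $I^\top M_u$, $u\in U$, and let $B$ have columns $\beta_v$, $v\in V$. With $X_x=(q(uxv))$, $q_U=(q(u))$ and $q_V=(q(v))$, one has
$$X=PB,\qquad X_x=PM_xB,\qquad q_U=PT,\qquad q_V^\top=I^\top B.\tag{2}$$
Define
$$\gamma=\min(1,\sigma_d(P))\,\sigma_d(B),\qquad\kappa=\frac{Lm|\Sigma|\sqrt d}{\gamma}\ge1.$$
Since $\|B\|\le1$ and $\|P\|\le\sqrt m$, one has $\min(\lambda,\lambda^2)/\sqrt m\le\gamma\le\min(1,\lambda)$. Also $\lambda^2L\le\operatorname{tr}(PY_{A_q}P^\top)\le m\sum_w(|w|+1)q(w)^2$. Thus $\kappa$ is polynomial in the quantities named in the introduction.

Given a sample, form $\hat X,\hat X_x,\hat q_U,\hat q_V$ from the square root of the empirical distribution. Let $W_1,W_2$ contain the first $d$ left and right singular vectors of $\hat X$, and put $D=W_1^\top\hat XW_2$. The algorithm of Bailly (2011) returns
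$$A_S=\big(W_2^\top\hat q_V,\ (D^{-1}W_1^\top\hat X_xW_2)_x,\ D^{-1}W_1^\top\hat q_U\big).$$

## 3. QWA Stability

In this section $A=(I,(M_x),T)$ is any orthonormal WA, $L=L(A)$, $\alpha=1+1/(4L)$ and $Z=\mathrm{Id}+Y_A/L$. Note that $\mathrm{Id}\preceq Z\preceq2\,\mathrm{Id}$. For $H\succeq0$ and complex matrices $M,E$, Young's inequality gives
$$(M+E)H(M+E)^*\preceq\alpha MHM^*+5L\,EHE^*.\tag{3}$$

**Lemma 2** *Let $\Psi$ be a linear map preserving positive semidefiniteness, and let $H\succeq0$. Suppose that*
$$\Psi(Z)+H\preceq\alpha(\Phi_A(Z)+TT^\top)+\mathrm{Id}/(4L).$$
*Then $\rho(\Psi)<1$, $\sum_j\Psi^j(H)\preceq2\,\mathrm{Id}$ and $\sum_j(j+1)\Psi^j(H)\preceq16L\,\mathrm{Id}$.*

**Proof** Since $\Phi_A(Y_A)=Y_A-\mathrm{Id}$, one has $\Phi_A(Z)+TT^\top=Z-\mathrm{Id}/L$. The hypothesis therefore gives $H+\mathrm{Id}/(4L)\preceq Z-\Psi(Z)$. Apply $\Psi^j$ and sum over $j\ge0$. This yields $\sum_j\Psi^j(H)\preceq2\,\mathrm{Id}$ and $\sum_j\Psi^j(\mathrm{Id})\preceq8L\,\mathrm{Id}$. The second bound implies $\rho(\Psi)<1$. Composing the two bounds gives the last claim. ■

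### 3.1. Perturbation

**Proposition 3** *Let $\|\Delta\|\le1/(7L)$ and $A'=A+\Delta$. Then $\rho(\Phi_{A'})<1$, $Q_{A'}\preceq2\,\mathrm{Id}$, $Y_{A'}\preceq16L\,\mathrm{Id}$ and $\|\beta_{A'}-\beta_A\|\le17L\|\Delta\|$. If $\|I\|=1$, then $\|r_{A'}-r_A\|\le19L\|\Delta\|$.*

**Proof** By (3), even for complex $\Delta$,
$$\Phi_{A'}(Z)+T'T'^*\preceq\alpha(\Phi_A(Z)+TT^\top)+10L\|\Delta\|^2\,\mathrm{Id}.$$
Lemma 2 gives the first three claims.

For a unit vector $y$ and a finitely supported unit series $f$, the polynomial $\zeta\mapsto y^\top(\beta_{A+\zeta\Delta}-\beta_A)f$ vanishes at 0. It is bounded by $1+\sqrt2$ on the disc $|\zeta|\le1/(7L\|\Delta\|)$. By Schwarz's lemma, its modulus at $\zeta=1$ is at most $17L\|\Delta\|$. Finally, $\|r_{A'}-r_A\|\le\|I\|\|\beta_{A'}-\beta_A\|+\sqrt2\|\Delta\|$. ■

### 3.2. Envelope

Put $\eta=1/(8L\sqrt{d|\Sigma|})$ and $\mu=5L\eta^2$. Define positive definite matrices $H_w$ and a series $G>0$ by
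$$H_\varepsilon=\alpha TT^\top+\mu\,\mathrm{Id},\qquad H_{xw}=\alpha M_xH_wM_x^\top+\mu\operatorname{tr}(H_w)\,\mathrm{Id},$$
$$G(w)^2=2I^\top H_wI+2\eta^2\operatorname{tr}H_w.$$
The recursion is linear, so a WA with $d^2$ states computes $G^2$. Let $J\Delta$ be the derivative of $r_{A+\zeta\Delta}$ at $\zeta=0$. It is linear in $\Delta$.

**Proposition 4** *Suppose that $\|I\|\le4/3$. Then $\|G\|\le3$, $\sum_w(|w|+1)G(w)^2\le72L$ and $|r_A|\le G/\sqrt2$. If $4\|\Delta\|^2/\eta^2\le\tau\le1$, then*
$$|r_{A+\Delta}|\le G,\qquad|J\Delta|\le\tfrac12\sqrt\tau\,G,\qquad|r_{A+\Delta}-r_A-J\Delta|\le\tfrac12\tau G.$$

**Proof** Let $\Psi(H)=\alpha\Phi_A(H)+\mu|\Sigma|\operatorname{tr}(H)\,\mathrm{Id}$, so that $\sum_{|w|=j}H_w=\Psi^j(H_\varepsilon)$. Lemma 2 applies, because $\mu(2d|\Sigma|+1)\le15/(64L)$. It bounds $\|G\|^2$ by $4\|I\|^2+4d\eta^2\le9$, and the length-weighted sum by $8L$ times this quantity.

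Let $A'=A+\Delta'$, with $\Delta'$ complex and $\|\Delta'\|\le\eta$. Induction on $|w|$ with (3) gives $\beta'_w\beta_w'^*\preceq H_w$. Hence
$$|r_{A'}(w)|^2\le2|I^\top\beta'_w|^2+2\eta^2\|\beta'_w\|^2\le G(w)^2.$$
For $\Delta'=0$, the second inequality also gives $2r_A^2\le G^2$.

The case $\tau=0$ is trivial. Otherwise put $z=\sqrt\tau/2\le1/2$. The polynomial $r_{A+\zeta\Delta/z}(w)=\sum_jc_j\zeta^j$ is bounded by $G(w)$ on the unit disc, so $|c_j|\le G(w)$ by Cauchy's estimate. Evaluate it at $\zeta=z$ and use $\sum_{j\ge2}z^j\le2z^2$. ■

## 4. Algorithm Principle

We linearize the model at the spectral estimate and add a variable multiple $\tau G$ of the envelope. By Proposition 4, a multiple of second order suffices to make the linearization of $q$ positive. The likelihood is concave where the series is positive on the sample, and a penalty selects $\tau$.

**Algorithm 1: Spectral Algorithm with Concave Likelihood Step**

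**Data:** a sample of size $N=2n$, a dimension $d$, sets $U$ and $V$.
**Result:** a distribution $\hat p$ computed by the square of a $d$-state WA.

1. Compute $A_S$ from the first half of the sample. Check that $\rho(\Phi_{A_S})<1$, and put $A_S$ in orthonormal form $A_0$. Write $r_0=r_{A_0}$. Check that $2/3\le\|r_0\|\le4/3$ and $L(A_0)\le N$.
2. Build $\eta$, $G$ and $J$ from $A_0$. Draw $n$ auxiliary strings from $G^2/\|G\|^2$, and let $\hat c$ be the average of $\|G\|^2r_0/G$ over them. This estimates $\langle r_0,G\rangle$.
3. Let $w_1,\dots,w_n$ be the second half of the sample. Put $\psi_\Delta=r_0+J\Delta$ and $f_{\Delta,\tau}=\psi_\Delta+\tau G$. On the convex set $4\|\Delta\|^2/\eta^2\le\tau\le1$, maximize within $1/N$ the concave function
$$\mathcal L(\Delta,\tau)=\frac2n\sum_{i=1}^n\log f_{\Delta,\tau}(w_i)-\|\psi_\Delta\|^2-2\hat c\,\tau-40\,\tau^{3/2},$$
where $\log x=-\infty$ for $x\le0$. Call the result $(\tilde\Delta,\tilde\tau)$.
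4. Return $\hat p=\hat r^2/\|\hat r\|^2$, where $\hat r=r_{A_0+\tilde\Delta}$.

If a check fails or an inverse does not exist, return the point mass at $\varepsilon$.

### 4.1. Computational Cost

We count operations on real numbers, with singular value decompositions, square roots and logarithms computed exactly.

**Proposition 5** *Algorithm 1 runs in expected time polynomial in $d$, $|\Sigma|$ and the total size of the sample, $U$ and $V$.*

**Proof** Steps 1 and 4 are linear algebra. The auxiliary strings are drawn letter by letter from the WA for $G^2$. Their expected length is $O(N)$ by Proposition 4.

The series $J\Delta$ is computed by a WA with $2d$ states, whose transition matrices are block triangular with diagonal blocks those of $A_0$. Since $\rho(\Phi_{A_0})<1$, the coefficients of the quadratic function $\|\psi_\Delta\|^2$ are obtained by solving linear systems.

Use the coordinates $(\Delta/\eta,\tau)$. The domain has bounded diameter and contains the ball of radius $1/20$ around $(0,9/10)$. One has $f_{\Delta,\tau}\ge G/20$ on this ball and $f_{\Delta,\tau}\le3G$ on the whole domain. The non-logarithmic terms of $\mathcal L$ are bounded by $C$. So $\mathcal L$ is within $C$ of its maximum on the ball. By concavity, the $1/N$-optimal points contain a ball of radius $1/(CN)$. The ellipsoid method finds one in $O(k^2\log N)$ iterations. ■

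### 4.2. Example

The spectral estimate alone cannot have an absolute leading constant. Take $\Sigma=\{a\}$, $U=V=\{\varepsilon\}$, $q(a^j)=\sqrt{1-\theta^2}\,\theta^j$ with $0<\theta<1$, and $p=q^2$. Then $L=\gamma^{-2}=1/(1-\theta^2)$.

From $n$ strings with empirical distribution $p_S$, the spectral estimate of $\theta$ is $\hat\theta=\sqrt{p_S(a)/p_S(\varepsilon)}$. By the delta method, $\sqrt n(\hat\theta-\theta)$ is asymptotically normal with variance $(1+\theta^2)L/4$. The angle between the two geometric series has sine $|\hat\theta-\theta|/(1-\theta\hat\theta)$. After normalization, $nh^2$ therefore converges in law to $\frac14(1+\theta^2)(L/\gamma)^2\chi_1^2$. This factor is unbounded as $\theta\to1$, although $d=|\Sigma|=1$.

## 5. Concentration Inequalities

### 5.1. Hankel Matrix

Let $\omega$ be the Euclidean norm of the list of all entries of $\hat X-X$, $(\hat X_x-X_x)_x$, $\hat q_U-q_U$ and $\hat q_V-q_V$, computed from $n$ strings.

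**Proposition 6** *With probability at least $1-3e^{-t}$, one has $\omega\le3m\sqrt{|\Sigma|}\,(\xi+\sqrt{t/n})$.*

**Proof** Put $y_w=n(\sqrt{p_S(w)}-\sqrt{p(w)})^2$. Chernoff's bound and the inequality $kl\ge h^2$ give $\Pr(y_w\ge y)\le2e^{-y}$. Hence $\mathbb Ee^{y_w/2}\le3$. By convexity, the average of the $y_w$ over the list satisfies the same moment bound. It is thus at most $2t$ with probability at least $1-3e^{-t}$.

The list has at most $4|\Sigma|m^2$ entries, and a given string occurs in it at most $2m+2\le4m$ times. The triangle inequality gives $\omega\le m\sqrt{8|\Sigma|t/n}+2\sqrt m\,\xi$. ■

### 5.2. Likelihood

Let $\mathbb E_n$ denote the average over $w_1,\dots,w_n$. The Rademacher average of a class $\mathcal F$ is $\mathcal R(\mathcal F)=\mathbb E\sup_{\phi\in\mathcal F}\frac1n\sum_i\varsigma_i\phi(w_i)$, where the $\varsigma_i$ are independent uniform signs. We use three known facts.

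* **(a)** Suppose the functions of $\mathcal F$ have variance at most $v$ and values in an interval of length $l$. With probability at least $1-e^{-t}$, $\sup_{\mathcal F}(\mathbb E\phi-\mathbb E_n\phi)\le4\mathcal R(\mathcal F)+\sqrt{2vt/n}+4lt/(3n)$ (Bartlett et al. (2005), Theorem 2.1).
* **(b)** Composition with a 1-Lipschitz function does not increase $\mathcal R$ (ibid., Theorem A.6).
* **(c)** Let $\mathcal F$ be obtained by applying a fixed monotone map $\mathbb R\to[0,2]$ to elements of a $j$-dimensional function space. For every probability measure, its $L_2$ covering number at scale $x\le2$ is at most $(C/x)^{Cj}$. Dudley's bound, with the measure proportional to $\sum_ia_i^2\delta_{w_i}$, then gives $\mathbb E_\varsigma\sup_{\mathcal F}\sum_i\varsigma_ia_i\phi(w_i)\le C(j\sum_ia_i^2)^{1/2}$ for all real $a_i$ (van der Vaart and Wellner (1996), results 2.6.15, 2.6.18, 2.6.7 and 2.2.8).

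**Proposition 7** *There is an absolute constant $C_1\ge1$ with the following property. Fix a series $g>0$ in $\ell_2$, a subspace $\mathcal H\subset\ell_2$ of dimension at most $j$, and $t\ge1$. Put $\nu=\sqrt{(j+t)/n}$ and fix $R\ge\|\sqrt p-g\|+C_1\nu$. With probability at least $1-e^{-t}$, every $f\in g+\mathcal H$ that is positive on the sample satisfies*
$$\||f|-g\|\le R+\frac{\max(\Gamma(f),\Gamma(f)/2)}R,\qquad\text{where }\ \Gamma(f)=\mathbb E_n[g/f]-1+\langle f,f-g\rangle.$$

**Proof** Put $s=\sqrt p$, $b=\|s-g\|$ and $\mathcal D(f)=\|f-g\|^2-\langle f_-,g\rangle$. A string at which $f<0$ contributes $f^2+|f|g+g^2$ to $\mathcal D(f)$. Therefore
$$\||f|-g\|^2\le\mathcal D(f),\qquad\tfrac34\|f-g\|^2\le\mathcal D(f)\le\|f-g\|^2.\tag{4}$$

*A bounded minorant.* Let $\chi(x)=\min(2,(2-x)_+)$. On the support of $p$, put
$$y=\min(g/s,\,1+R/\nu),\qquad\phi_f=y\,\chi(f/s)-1.$$
Since $1/x\ge\chi(x)$ for $x>0$, one has $\mathbb E_n[g/f]-1\ge\mathbb E_n\phi_f$ whenever $f$ is positive on the sample.

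The inequality $(x-a)_+\le x^2/(4a)$, for $a>0$, gives $\mathbb E[g/s-y]\le b^2\nu/(4R)\le R\nu/4$. As $2-x_+\le\chi(x)\le2$, it follows that
$$\mathbb E\phi_f\ge2\langle g,s\rangle-\langle g,f_+\rangle-1-R\nu/2.$$
Using $f_+=f+f_-$ and $\|s\|=1$, this becomes
$$\mathbb E\phi_f+\langle f,f-g\rangle\ge\mathcal D(f)-b^2-R\nu/2.\tag{5}$$

*Deviations.* Consider the $f\in g+\mathcal H$ with $\|f-g\|\le2R$, and write
$$\phi_f=(\chi(f/s)-1)+(y-1)\chi(f/s).$$
These functions take values in an interval of length at most $4R/\nu$. Their $L_2(p)$ norm is at most $\|f-s\|+2b\le5R$.

By (b), the Rademacher average of the first summand is at most that of the functions $(f-g)/s$. Expand $f-g$ in an orthonormal basis $(e_l)$ of $\mathcal H$. Since $\mathbb E\sum_le_l^2/s^2\le j$, this average is at most $2R\sqrt{j/n}$. By (c) and $\mathbb E(y-1)^2\le b^2$, the Rademacher average of the second summand is at most $Cb\nu$.

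By (a), with probability at least $1-e^{-t}$, one thus has $\mathbb E\phi_f-\mathbb E_n\phi_f\le C_0R\nu$ for all these $f$. The absolute constant $C_0$ does not depend on $C_1$. Take $C_1=C_0+1$. Since $R^2-b^2\ge R(R-b)\ge C_1R\nu$, inequality (5) gives
$$\Gamma(f)\ge\mathcal D(f)-R^2\quad\text{if }\|f-g\|\le2R\text{ and }f>0\text{ on the sample}.\tag{6}$$

*Conclusion.* If $\mathcal D(f)\le R^2$, then (4) and (6) give
$$\Gamma(f)\ge\||f|-g\|^2-R^2\ge2R(\||f|-g\|-R).$$
Otherwise, by continuity, $f=g+\theta a$ for some $\theta>1$ and $a\in\mathcal H$ with $\mathcal D(g+a)=R^2$. The series $g+a$ is positive on the sample. So $\Gamma(g+a)\ge0$ by (6), and $\|a\|\ge R$ by (4). In the identity
$$\Gamma(g+\theta a)/\theta=-\mathbb E_n[a/(g+\theta a)]+\langle g,a\rangle+\theta\|a\|^2,$$
the first term is nondecreasing in $\theta$. Hence $\Gamma(f)\ge\theta(\theta-1)\|a\|^2\ge R(\theta-1)\|a\|$. Finally,
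$$\||f|-g\|\le\||g+a|-g\|+(\theta-1)\|a\|\le R+\Gamma(f)/R.\qquad■$$

## 6. Consistency

**Proposition 8** *If $\omega\le\gamma/4$, then $A_S$ is defined, and up to a change of basis it equals $A_q+\Delta$ with $\|\Delta\|\le3\omega/\gamma$.*

**Proof** One has $\|(\mathrm{Id}-W_1W_1^\top)X\|\le\sigma_{d+1}(\hat X)+\omega\le2\omega\le\lambda/2$. A unit vector $y$ in the range of $P$ equals $Xc$ with $\|c\|\le1/\lambda$, so $\|W_1^\top y\|\ge\sqrt3/2$. The same argument applies to $B^\top$ and $W_2$. Put $P_1=W_1^\top P$ and $B_1=BW_2$. Then $\|P_1^{-1}\|$, $\|B_1^{-1}\|$ and their product are all at most $4/(3\gamma)$.

By (2), we can write
$$D=P_1(\mathrm{Id}+F)B_1,\qquad W_1^\top\hat X_xW_2=P_1(M_x+F_x)B_1,$$
$$W_1^\top\hat q_U=P_1(T+F_T),\qquad\hat q_V^\top W_2=(I+F_I)^\top B_1,$$
where $(F,(F_x),F_T,F_I)$ has Euclidean norm at most $4\omega/(3\gamma)\le1/3$. The change of basis $B_1$ maps $A_S$ to
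$$\big(I+F_I,\ ((\mathrm{Id}+F)^{-1}(M_x+F_x))_x,\ (\mathrm{Id}+F)^{-1}(T+F_T)\big).$$
The block row $\mathsf M=[(M_x)_x,T]$ has orthonormal rows. With $F'=[(F_x)_x,F_T]$, its perturbation is $(\mathrm{Id}+F)^{-1}(F'-F\mathsf M)$, whose Frobenius norm is at most $\frac32(\|F'\|_F+\|F\|_F)$. Thus $\|\Delta\|^2\le\frac92(4\omega/(3\gamma))^2=8\omega^2/\gamma^2$. ■

**Proposition 9** *If $\omega\le\gamma/(180L)$, then $\rho(\Phi_{A_S})<1$, the WA $A_0$ is defined, $L(A_0)\le32L$, and $\|r_0-q\|\le57L\omega/\gamma\le1/3$. Moreover $q=r_{A_0+\Delta_*}$ for some $\Delta_*$ with $\|\Delta_*\|\le6\omega/\gamma$.*

**Proof** Let $A'=A_q+\Delta$ be given by Proposition 8, so that $\|\Delta\|\le1/(60L)$. Proposition 3 gives the bounds on the spectral radius and on $\|r_0-q\|$. It also gives $\|\beta_{A'}-\beta_{A_q}\|\le17/60$, whence $\frac12\mathrm{Id}\preceq Q_{A'}\preceq2\,\mathrm{Id}$.

The change of basis $\Pi$ from $A'$ to $A_0$ satisfies $\Pi Q_{A'}\Pi^\top=\mathrm{Id}$, so $\|\Pi\|,\|\Pi^{-1}\|\le\sqrt2$. Therefore $L(A_0)=\|\Pi Y_{A'}\Pi^\top\|\le32L$. The same change of basis maps $A_q$ to a WA within distance $2\|\Delta\|$ of $A_0$. ■

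## 7. Convergence

In this section $0<\delta<1$ and $t=\log(6/\delta)$.

### 7.1. Convergence of the Spectral Algorithm

The rank hypothesis and the logarithmic factors are already unnecessary for the original algorithm.

**Proposition 10** *Let $p=q^2$ and $0<\epsilon\le1$. If $A_S$ is computed from $n\ge C(L/\gamma)^2m^2|\Sigma|t/\epsilon^2$ strings, then $\|r_{A_S}^2-q^2\|_1\le\epsilon$ with probability at least $1-\delta$.*

**Proof** Proposition 6 gives $\omega\le\epsilon\gamma/(180L)$. By Proposition 9, $\|r_0^2-q^2\|_1\le\|r_0-q\|\,\|r_0+q\|\le\frac\epsilon3\cdot\frac73$. ■

### 7.2. Hellinger Convergence

**Theorem 11** *Let $q\ge0$ be a rational series of rank $d$ with $\|q\|=1$, whose Hankel block on $U\times V$ has rank $d$. Let $p$ be any distribution on $\Sigma^*$, and put $\xi=h(p,q^2)$. On $N=2n$ i.i.d. strings from $p$, Algorithm 1 returns $\hat p$ such that, with probability at least $1-\delta$,*
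$$h(\hat p,q^2)\le\xi+C\sqrt{\frac{|\Sigma|d^2+t}N}+C\kappa^3\Big(\xi^2+\frac tN\Big).$$

**Proof** Put $\xi_n=\xi+\sqrt{t/n}$, $z_*=10^4\kappa\xi_n$ and $\nu=\sqrt{(k+1+t)/n}$. As $m\ge d$, one has $\nu\le3\kappa\xi_n$. Since $h\le\sqrt2$, we may assume that $\kappa^3\xi_n^2$ is below any prescribed absolute constant. In particular, we assume $z_*\le1$ and $32L\le N$.

*The first two steps.* With probability at least $1-5e^{-t}$, the bound of Proposition 6 holds and
$$|\hat c-\langle r_0,G\rangle|\le9\sqrt{2t/n}\le z_*.$$
Indeed, on the event of Proposition 6 one has $L\omega/\gamma\le3\kappa\xi_n\le1/180$, so Proposition 9 applies and all checks succeed. The displayed bound is then Hoeffding's inequality for variables in $[-9,9]$. Condition on such an outcome, which is independent of $w_1,\dots,w_n$.

By Proposition 9,
$$2\|\Delta_*\|/\eta\le12\,(\omega/\gamma)\cdot256L\sqrt{d|\Sigma|}\le z_*.$$
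So $(\Delta_*,z_*^2)$ lies in the domain of step 3. Put $\psi_*=\psi_{\Delta_*}$ and $g=\psi_*+z_*^2G$. Proposition 4 gives
$$q+\tfrac12z_*^2G\le g\le q+\tfrac32z_*^2G.$$
Thus $g>0$ and $\|g-q\|\le\frac92z_*^2$.

Apply Proposition 7 to $g$, to the space spanned by $G$ and the range of $J$, and to
$$R=\xi+\tfrac92z_*^2+C_1\nu.$$
Note that $\xi_n\le R\le C\kappa\xi_n$. The total failure probability is at most $6e^{-t}=\delta$.

*The exact maximizer.* Let $(\Delta,z^2)$, with $z\ge0$, maximize $\mathcal L$. Put $\psi=\psi_\Delta$ and $f=\psi+z^2G$. Then $f$ is positive on the sample. The derivative of $\mathcal L$ in the direction of $(\Delta_*,z_*^2)$ is nonpositive, that is,
$$\mathbb E_n[g/f]-1+\langle\psi,\psi-\psi_*\rangle\le-(\hat c+30z)(z^2-z_*^2).$$
Consequently
$$\Gamma(f)\le z^2\langle G,\psi-\psi_*\rangle+(z^2-z_*^2)\big(\langle f,G\rangle-\hat c-30z\big).$$
Proposition 4 gives $|\psi-\psi_*|\le\frac12(z+z_*)G$ and $|f-r_0|\le\frac32zG$. Hence $\langle G,\psi-\psi_*\rangle\le\frac92(z+z_*)$ and $|\langle f,G\rangle-\hat c|\le14z+z_*$. Therefore
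$$\Gamma(f)\le-\tfrac{23}2z^3+\tfrac{11}2z^2z_*+44zz_*^2+z_*^3\le183z_*^3-4z^3.$$
The last inequality is checked separately for $z\ge3z_*$ and $z\le3z_*$. Proposition 7 now gives
$$\||f|-g\|\le R+(183z_*^3-2z^3)/R.\tag{7}$$

*The output.* The function $\mathcal L+\|\psi_\Delta\|^2+\tau^2$ is still concave on the domain. So the $1/N$-optimal point satisfies $\|\psi_{\tilde\Delta}-\psi\|^2+(\tilde\tau-z^2)^2\le1/N$. By Proposition 4,
$$\|\hat r-f\|\le\tfrac32\tilde\tau+N^{-1/2}+3z^2\le\tfrac92z^2+\tfrac52N^{-1/2}.$$
For every $z\ge0$ one has $\frac92z^2-2z^3/R\le4R^2$. Adding (7) and the bound on $\|g-q\|$, we obtain
$$\||\hat r|-q\|\le R+4R^2+\frac{183z_*^3}R+\tfrac92z_*^2+\tfrac52N^{-1/2}\le\xi+C\nu+C\kappa^3\xi_n^2.$$
Call the right-hand side $a$. Our smallness assumption gives $a<1$ and $a^3\le a^2\le C\kappa^3\xi_n^2$. Inequality (1) concludes the proof. ■

By the triangle inequality, $h(\hat p,p)$ satisfies the same bound with $2\xi$ as its first term.

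### 7.3. $\ell_1$ and Kullback-Leibler Convergence

The envelope also provides a smoothing that controls the Kullback-Leibler divergence, with no lower bound on the probabilities of the target.

**Corollary 12** *Let $p=q^2$. If*
$$N\ge C\,\frac{|\Sigma|d^2+t}{\epsilon^2}+C\,\frac{\kappa^3t}\epsilon,$$
*then $\|\hat p-p\|_1\le2h(\hat p,p)\le\epsilon$ with probability at least $1-\delta$. If $N\ge C\kappa^6t$, then with probability at least $1-\delta$ the rational distribution $\tilde p=(1-\frac1N)\hat p+\frac1NG^2/\|G\|^2$ satisfies*
$$kl(p\|\tilde p)\le C\,\frac{(|\Sigma|d^2+t)\log N}N.$$

**Proof** The first claim is Theorem 11 with $\xi=0$. On the event used in its proof, $q=r_{A_0+\Delta_*}\le G$, so $p\le9N\tilde p$. Also $h(\tilde p,\hat p)^2\le2/N$. The second claim follows from Theorem 11 and the inequality $kl(p\|\tilde p)\le(2+\log\sup(p/\tilde p))\,h(p,\tilde p)^2$ (Birgé and Massart (1998), Lemma 5). ■

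## 8. Optimality

### 8.1. Sample Size

We embed the classical hypercube construction in a family of well-conditioned QWAs.

**Proposition 13** *Let $d\ge2$ and $|\Sigma|\ge2$. There are sets $U,V$ and a family of series $q$ as in Theorem 11, with $\kappa$ bounded by a fixed polynomial in $d|\Sigma|$, such that the following holds. Let $\delta\le1/16$ and $\epsilon\le1/(192d\sqrt{|\Sigma|})$. Any estimator that reaches $\ell_1$ error $\epsilon$ with probability $1-\delta$ on every $q^2$ needs $N\ge(|\Sigma|d^2+\log(1/\delta))/(C\epsilon^2)$.*

**Proof** Write $d=2^{j+2}-2+i$ with $j\ge0$ and $0\le i<2^{j+2}$. Fix two letters $a,b$ and put $\Omega=a^i\{a,b\}^j\Sigma\{a,b\}^j$. Its cardinality $K$ lies between $|\Sigma|d^2/64$ and $|\Sigma|d^2$. Let $U$ and $V$ be the sets of its prefixes and suffixes.

The Hankel matrix of a series supported on $\Omega$ splits into blocks according to the length of the prefix. Counting rows or columns bounds their ranks by
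$$\underbrace{1,\dots,1}_{i},\ 1,2,\dots,2^j,\ 2^j,\dots,2,1,$$
and these numbers sum to $d$.

Define a unit series on $\Omega$ by $q_0(a^iuxv)=c(1+\mathbf 1_{u=v})$, so that $c\ge1/(2\sqrt K)$. Each block contains a submatrix $c(\mathrm{Id}+\mathbf{11}^\top)$ of the listed size. It is obtained by letting corresponding letters of $u$ and $v$ vary and setting all other letters to $a$.

Our family consists of the nonnegative unit series supported on $\Omega$ and within $1/(4\sqrt K)$ of $q_0$. Each string of $\Omega$ occurs once per block, so all of them have rank $d$ and $\lambda\ge1/(4\sqrt K)$. Also $L\le d$ and $m\le Kd$. This bounds $\kappa$.

Choose $K'=\lfloor K/2\rfloor\ge K/3$ disjoint pairs in $\Omega$, and put $\theta=24\epsilon\le1/(8\sqrt K)$. For $\varsigma\in\{\pm1\}^{K'}$, define $p_\varsigma$ by adding $(\varsigma_l\theta/K,-\varsigma_l\theta/K)$ to $q_0^2$ on the $l$-th pair. Then $p_\varsigma\ge1/(8K)$ on $\Omega$ and $h(p_\varsigma,q_0^2)\le2\theta$, so $\sqrt{p_\varsigma}$ is in the family. Two sign vectors at Hamming distance $H$ give $\ell_1$ distance $4\theta H/K$ and $kl\le\chi^2\le64\theta^2H/K$.

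Round the estimate to the nearest $p_\varsigma$. On success, at most $K/48\le K'/16$ signs are wrong, so the expected number of wrong signs is at most $K'/8$. By Assouad's lemma, this expectation is at least $\frac{K'}2(1-\sqrt{32N\theta^2/K})$ for some $\varsigma$ (Tsybakov (2009), Theorem 2.12). Hence $N\ge K/(C\epsilon^2)$.

The estimator also distinguishes $p_\varsigma$ from $p_{-\varsigma}$. The two-point bound (ibid., Theorem 2.2) gives $\delta\ge\frac14e^{-32N\theta^2}$. Hence $N\ge\log(1/\delta)/(C\epsilon^2)$. ■

**Proposition 14** *No estimator satisfies Theorem 11 with its first term replaced by $c\,\xi$, where $c<1$, whatever the value of $C$.*

**Proof** Take $q_1$ in the family above at distance $\xi>0$ from $q_0$, and sample from $q_0^2$. Apply the supposed bound with $\delta=1/4$ to both $q_0$ and $q_1$, and let $N\to\infty$. The triangle inequality gives $\xi\le c\,\xi+C\kappa^3\xi^2$, which is false for small $\xi$. ■

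### 8.2. Signs

The definition of $\kappa$ makes sense for a series $q$ of arbitrary sign. The next result is related to the NP-hardness of the square root rank of a matrix (Fawzi et al. (2015)).

**Proposition 15** *Suppose that, for $q$ of arbitrary sign, an algorithm receives $d,U,V,\epsilon$ and samples from $q^2$, and returns with probability $2/3$ a $d$-state WA whose normalized square is within Hellinger distance $\epsilon$ of $q^2$. If its bit complexity is polynomial in $\kappa$, $1/\epsilon$ and the size of $U,V$, then RP = NP.*

**Proof** Deciding whether a 3-uniform hypergraph is 2-colorable is NP-complete (Lovász (1973)). Let $E$ be its vertex-edge incidence matrix, with $j$ rows. A proper coloring is a vector $z\in\{\pm1\}^j$ such that all entries of $z^\top E$ are $\pm1$. If one exists, put
$$F=\begin{pmatrix}\mathrm{Id}\\ \mathbf 1^\top\\ z^\top\end{pmatrix}\begin{pmatrix}\mathrm{Id}&E\end{pmatrix}.$$
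This matrix has rank $j$, and $\sigma_j(F)\ge1$.

Take one letter for each row and each column. Put $q(xy)=F_{xy}/\|F\|_F$ for a row $x$ and a column $y$, and $q=0$ elsewhere. For $U=V=\Sigma^{\le2}$, the nonzero Hankel blocks are a unit row, $F/\|F\|_F$, and a unit column. So $d=j+2$ and $\kappa$ is polynomial. The distribution $q^2$ does not depend on $z$, so it can be sampled from the hypergraph alone.

Run the algorithm with $\epsilon=1/(8\sqrt j\|F\|_F)$. Let $F'$ have the absolute values of $F$ and the signs of the output series. The normalized output has rank at most $j+2$ and, on success, is within $\epsilon$ of the series defined by $F'$. A string occurs at most three times in the Hankel block. Hence
$$\sigma_{j+1}(F')\le\sqrt3\,\epsilon\|F\|_F<1/(4\sqrt j).$$
Suppose that $F'$ had rank greater than $j$. Its top-left $j\times j$ block, which is diagonal with entries $\pm1$, could then be bordered by one row and one column with a nonzero integer Schur complement. By the block inversion formula, the inverse of this submatrix has norm at most $1+2\sqrt{j+1}\le4\sqrt j$, a contradiction. So $F'$ has rank $j$.

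Change the signs of columns to make row $j+1$ positive, then those of the first $j$ rows to make the top-left block $\mathrm{Id}$. Row $j+1$ is now the sum of the first $j$ rows. Its entries equal to 3 force the top-right block to be $E$. The last row is then $(z'^\top,z'^\top E)$ with entries $\pm1$. Thus $z'$ is a proper coloring, which can be verified in polynomial time. ■

## 9. Conclusion and Further Work

One concave likelihood step turns the spectral estimate into a QWA whose error is optimal to first order, both in the sample size and in the misspecification. Of the two hypotheses in the main result of Bailly (2011), the rank condition on $q^2$ is unnecessary. Positivity can be weakened to $q\ge0$, but removing it is computationally hard.

We do not claim that the factor $\kappa^3$ in the second-order terms is optimal, and reducing it would matter for moderate samples. As in the original theorem, the rank and a full-rank Hankel block are assumed to be available. It would also be interesting to remove the logarithm from the Kullback-Leibler bound in expectation, and to extend the envelope to tree automata.
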